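\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{setspace,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\setstretch{1.1}

\title{The Price of a Missing Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster who shows part of her record may have chosen that part after seeing her errors. We ask what such an archive is worth in the Gaussian renewal market of Lukyanov and Pototskiy, where past reports teach consumers a source's perspective. A rival withholds $k\geq1$ of its $n$ records on the basis of their signed forecast errors, and consumers value its next report ex ante under the least favorable selection rule. With long archives and random access, better outcome feedback erodes the familiar source's premium. Selection can remove or overturn this effect. If outcomes are public for all dates, the premium becomes independent of feedback, to first order, as the accessible archive grows. If the withheld outcomes are hidden, there is a transition at $k$ of order $\sqrt n$. Far above it, the premium is asymptotically what it would be with no feedback on the rival at all. Far below it, the premium is asymptotic to an explicit multiple of $k^2\log(n/k^2)/n^2$. With hidden outcomes, signals no more precise than the prior on the state, and at least a fixed fraction of records accessible, any given improvement in feedback raises the premium in every sufficiently long incomplete archive. One missing record is enough.
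\end{abstract}

\section{Introduction}

A forecasting service invites a competitor's subscriber to inspect ninety of its last hundred predictions. Each is authentic and comes with a record of what happened. The subscriber would like to use them to estimate how optimistic the service tends to be, so that she can correct its next prediction. She does not know why the other ten are absent. They may have been left out at random, or someone may have compared them with the outcomes first. We ask how much this doubt allows her current provider to charge, and whether better data on outcomes reduce that amount.

\citet{LP2026a} answer these questions when access does not depend on content. Their consumer holds $n$ records of a familiar source and can consult $m<n$ records of an equally expert rival. Better feedback raises the familiar source's premium if the rival's archive is closed, but lowers it once $nm$ is large enough. It is natural to expect this reversal to survive selection when the archive is nearly complete. We show that it can fail when only one record is missing.

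The reason is that a record contains two independent pieces of evidence about perspective: the report and its forecast error. Feedback improves only the second. Selection on errors also distorts only the second. It therefore leaves intact what the consumer could have learned without feedback and puts at risk everything that feedback adds.

We obtain two results, which depend on whether the consumer sees the outcomes of the $k=n-m$ withheld forecasts. First, if she does, feedback is asymptotically neutral. As $m$ grows, the ratio of the premium to its value without feedback tends to one, however many records are withheld. These outcomes would be useless under random access. Under selection they support an estimate of perspective whose distribution the selection rule cannot change.

Second, if those outcomes are hidden, feedback can work for the familiar source. When $k$ is much larger than $\sqrt n$, the consumer can do no better, to first order, than discard the rival's outcomes altogether. This holds even if the accessible fraction tends to one. When $k$ is much smaller than $\sqrt n$, the premium has order $k^2\log(n/k^2)/n^2$, compared with $k/n^2$ under random access, and we find the exact constant. We also sign the effect of feedback across the transition. If the sources' signals are no more precise than the prior on the state, a given improvement in feedback raises the premium in all sufficiently long incomplete archives with at least a fixed fraction of records accessible.

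We keep the learning technology and the covered Hotelling market of \citet{LP2026a}, with the two histories on different dates. The withheld set may be any randomized function of the rival's signed forecast errors. Consumers know how many records are missing. Before reading the others, they value the rival's next report by what it guarantees across selection rules, as in \citet{GS1989}. This guarantee is also the lowest expected value that a known rule can give a Bayesian consumer. Our upper bounds on the premium hold for every archive length; the matching lower bounds concern long archives.

The learning model is due to \citet{SY2016}. In subsequent work on the renewal market, \citet{LP2026b} let the rival choose how many forecasts to show, with outcomes public for all dates. Its reports are sealed and released in a predetermined order, so selection again does not depend on content. Their rival may withdraw its last forecast because better data lower the value of that forecast. Our first result shows that, in long archives, this decline in value disappears to first order if the withheld forecast may be chosen for its error. The orthogonality between an efficient forecast and its error, on which we rely, is classical \citep{MZ1969}.

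The paper also relates to selected evidence. \citet{DOS2021} compare random samples with samples selected by an anticipated rule, and \citet{CS2026} study advocates who select evidence for a receiver who does not correct for selection. \citet{Stoye2007} shows that additional observations can become worthless when a fixed fraction of outcomes is missing for unknown reasons. In our setting the public outcome plays a role similar to that of a shadow variable in the literature on nonignorable nonresponse \citep{dH2010,LMT2021}. Imputing from such a variable is a known idea. We show that a linear rule of this kind attains the smallest worst-case premium asymptotically, uniformly in the number of missing records, and that this premium does not respond to feedback.

The $\sqrt n$ scale is familiar from robust statistics, as is the clipping of extreme observations \citep{Huber1964}. \citet{Ma2024} and \citet{Verchand2026} obtain minimax rates for a Gaussian mean when observations are missing not at random. Rates for total risk do not determine the premium, which is a difference between two nearly equal risks. Closer to our problem, \citet{CDMM2026} control excess Bayes risk by recovering the uncorrupted sample mean. In one dimension their error bound has order $(k/n)\sqrt{\log(n/k)}$. For our deletion problem with $k=o(\sqrt n)$, the optimal error is asymptotic to $(k/n)\sqrt{2\log(n/k^2)}$. The same logarithm appears in the rate for estimating the sum of a sparse vector \citep{CCT2017}. Our lower bounds adapt the second-moment method for sparse alternatives \citep{Ingster1997} and the standard device of comparison with a planted distribution.

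Section~\ref{sec:model} separates reports from errors, and Section~\ref{sec:market} prices a curated archive. Section~\ref{sec:results} contains the main results. Section~\ref{sec:limits} discusses their scope. Appendix~\ref{app:proofs} gives the proofs, and Appendix~\ref{app:other} treats two particular forms of selection.

\section{Reports and forecast errors}\label{sec:model}

\subsection{Environment}

There is a familiar source $F$ and a rival $U$. Each has a fixed perspective $\mu$, which the consumer regards as drawn from $\N(0,\rho^{-1})$ with $\rho>0$.\footnote{A known prior mean can be subtracted from all reports, and a Gaussian public profile of the sources can be absorbed into $\rho$.} At date $t$ the state is $\theta_t\sim\N(0,1)$. A source sees $x_t=\theta_t+\varepsilon_t$, where $\varepsilon_t\sim\N(0,\phi^{-1})$ and expertise $\phi>0$ is common and known. Its report and the subsequent outcome record are
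\[
y_t=\frac{\mu+\phi x_t}{1+\phi},\qquad
d_t=\theta_t+\nu_t,\qquad \nu_t\sim\N(0,\delta^{-1}).
\]
We call $\delta$ the precision of feedback and $y_t-d_t$ the forecast error. Perspectives, states and noise terms are all independent.

Each source has issued $n$ reports, on dates that do not overlap. The consumer holds all of $F$'s reports with their outcomes. They say nothing about $U$, so we use $t=1,\ldots,n$ for the rival's history and $t=0$ for the new state. After buying one new report, the consumer takes an action $a$ and suffers the loss $(a-\theta_0)^2$. The value of the report is one minus her expected loss.

\subsection{Two signals in one record}

Define
\begin{equation}\label{eq:constants}
\bar b=\frac{\phi}{1+\phi},\qquad A=1+\phi(1+\phi)\rho,\qquad
s=\frac{\phi\delta}{1+\delta+\phi},\qquad \zeta=1+s.
\end{equation}
The constants $A$ and $\zeta$ are those of \citet{LP2026a}. As feedback improves, $s$ rises from $0$ toward $\phi$. We rescale the perspective, the reports, the errors and the outcomes:
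\[
B=\frac{\mu}{\sqrt{\phi(1+\phi)}},\qquad
Y_t=\frac{y_t}{\sqrt{\bar b}},\qquad
X_t=\sqrt{\frac{s}{\bar b}}\,(y_t-d_t),\qquad
D_t=\frac{d_t}{\sqrt{\bar b}}=Y_t-\frac{X_t}{\sqrt s}.
\]

\begin{samepage}
\begin{lemma}\label{lem:split}
For $\delta>0$,
\begin{equation}\label{eq:split}
Y_t=B+\xi_t,\qquad X_t=\sqrt s\,B+Z_t,
\end{equation}
where $B\sim\N(0,(A-1)^{-1})$, the $\xi_t$ and $Z_t$ are standard normal, and all these variables are independent. If the consumer estimates $B$ by $f$, using past records and $Y_0$, and takes the action $\sqrt{\bar b}\,(Y_0-f)$, then the new report has value $\bar b\,[1-\E(f-B)^2]$.
\end{lemma}
\end{samepage}

Every action can be written in this form, so valuing a report amounts to estimating $B$. The prior and the new report together supply precision $A$. Each past report adds $1$, and its error adds $s$. The familiar source's report is therefore worth $b_F=\bar b\,[1-1/(A+n\zeta)]$. If the rival's archive supplies precision $z$, the familiarity advantage is
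\begin{equation}\label{eq:G}
G(z)=\bar b\left(\frac{1}{A+z}-\frac{1}{A+n\zeta}\right).
\end{equation}
Random access to $m$ records gives the benchmark of \citet[Proposition~3]{LP2026a},
\begin{equation}\label{eq:random}
\Delta^R=G(m\zeta)=\frac{\bar b\,(n-m)\zeta}{(A+m\zeta)(A+n\zeta)}.
\end{equation}
For $m<n$, it strictly decreases with feedback whenever $nm\geq A^2$.

\section{Renewal pricing with a curated archive}\label{sec:market}

Let $1\leq m<n$ and $k=n-m$. A curator observes the errors $X=(X_1,\ldots,X_n)$ and withholds a set $W$ of $k$ dates, leaving the set $S$ of $m$ dates accessible. A \emph{selection rule} $\sigma$ specifies the probability of each $W$ as a measurable function of $X$. Examples are dropping the largest misses, dropping the most overoptimistic calls, and dropping records at random. No record is altered.

We compare two regimes. With \emph{hidden} outcomes, the consumer's information when she acts is
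\[
\I^H=\bigl(Y_0,\,S,\,(Y_t,X_t)_{t\in S}\bigr).
\]
With \emph{public} outcomes, her information $\I^P$ also includes $(D_t)_{t\in W}$. The second regime describes forecasts of a published series. The first describes a stock analyst who does not say which companies the missing reports concerned.

Prices are set and subscriptions chosen when $n$, $m$, $\delta$ and the regime are known, but before the records are read. The consumer commits to an estimator and evaluates it under the worst selection rule. In regime $i\in\{P,H\}$ her guaranteed mean squared error and the resulting advantage are
\begin{equation}\label{eq:def}
M^i=\inf_f\sup_\sigma\E_\sigma\bigl(f(\I^i)-B\bigr)^2,\qquad
\Delta^i=\bar b\left(M^i-\frac{1}{A+n\zeta}\right).
\end{equation}
At $\delta=0$ there are no outcomes to select on, and $\Delta^H=\Delta^P=\Delta^R$.

\begin{samepage}
\begin{lemma}\label{lem:minimax}
In each regime, $M^i=\max_\sigma\E_\sigma\Var_\sigma(B\mid\I^i)$.
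\end{lemma}
\end{samepage}

Thus $\Delta^i$ is also the largest expected advantage that any selection rule can produce when consumers know the rule and update correctly.

Consumers are uniform on a Hotelling line with transport cost $\tau$ and base utility $\bar v$, and both sources have marginal cost $c$. We assume $3\tau\geq\bar b/A$ and $\bar v\geq c+3\tau/2$. Every advantage $\Delta$ below lies in $(0,\bar b/A)$, so the market is covered and interior. By \citet[Proposition~2]{LP2026a}, the price premium and the familiar source's share are
\begin{equation}\label{eq:prices}
p_F-p_U=\frac{2\Delta}{3},\qquad x_F=\frac12+\frac{\Delta}{6\tau},
\end{equation}
and the rival earns $(3\tau-\Delta)^2/(18\tau)$. We can therefore state all results in terms of $\Delta$.

\section{Feedback and curated access}\label{sec:results}

\subsection{What selection cannot take away}

The consumer has a simple defense in each regime. With hidden outcomes, she can use the reports and ignore the errors. With public outcomes, she can also compute
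\begin{equation}\label{eq:statistic}
\sum_{t\in S}y_t-\sum_{t=1}^n d_t,
\end{equation}
the sum of the accessible reports less the sum of \emph{all} outcomes. Every error enters this statistic once, whether or not its record was withheld. Its distribution is the same under all selection rules.

\begin{samepage}
\begin{proposition}\label{prop:bounds}
Define $J$ by
\begin{equation}\label{eq:J}
\frac1J=\frac{1}{n\zeta}+\frac1m-\frac1n .
\end{equation}
For all $1\leq m<n$ and $\delta\geq0$,
\[
\Delta^R\leq\Delta^P\leq\Delta^H,\qquad
\Delta^P\leq G(J),\qquad \Delta^H\leq G(m).
\]
Both upper bounds equal $\Delta^R$ at $\delta=0$ and strictly increase with $\delta$.
\end{proposition}
\end{samepage}

These defenses might seem wasteful. The consumer knows that errors are normal with a given variance, so she could inspect the accessible ones for signs of tampering and use them when she finds none. We now determine how much she can gain in this way. In all limits, $\phi$, $\rho$ and the feedback precisions are fixed, and $m$ may vary with $n$. The symbol $\sim$ between two sequences means that their ratio tends to one.

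\subsection{When outcomes are public}

\begin{samepage}
\begin{proposition}\label{prop:public}
Let $\delta>0$. Along every sequence with $n\to\infty$ and $1\leq m<n$, we have $\Delta^P\sim G(J)$. In particular, if $m\to\infty$, then
\begin{equation}\label{eq:neutral}
\Delta^P\sim\bar b\left(\frac1m-\frac1n\right),
\end{equation}
which does not depend on feedback.
\end{proposition}
\end{samepage}

No inspection of the records improves on the linear defense to first order. To see why feedback drops out, note that record $t$ contributes $(\zeta Y_t-sD_t)/(A+n\zeta)$ to the estimate based on the complete archive. If $D_t$ is public, only the report is missing, and its weight is about $1/n$ at every feedback precision. Under random access the outcome helps to predict this report and divides its variance by $\zeta$. That is how feedback erodes the premium in \eqref{eq:random}. Under selection the consumer cannot rely on this prediction, because the record may have been withheld for the very reason that report and outcome were far apart.

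\subsection{When outcomes are hidden}

\begin{samepage}
\begin{proposition}\label{prop:hidden}
Let $\delta>0$, $n\to\infty$ and $1\leq k<n$.
\begin{enumerate}
\item If $k/\sqrt n\to0$, then
\begin{equation}\label{eq:few}
\Delta^H\sim\bar b\,\frac{2s}{(1+s)^2}\,\frac{k^2\log(n/k^2)}{n^2}.
\end{equation}
\item If $k/\sqrt n$ has a positive finite limit, then $n\Delta^H$ is bounded away from zero and infinity.
\item If $k/\sqrt n\to\infty$, then $\Delta^H\sim G(m)$.
\end{enumerate}
\end{proposition}
\end{samepage}

For part~1, consider a tail of the error distribution that contains many more than $k^2$ records on average. The number of records in it fluctuates by many more than $k$, so removing $k$ of them leaves no trace. Such a tail can start at about $\sqrt{2\log(n/k^2)}$ standard deviations. The consumer cannot tell which side the records came from, and she misjudges their sum by $k$ times that amount. Clipping all errors at the same level prevents any larger loss. In particular, one selected omission costs the rival as much as $2(s/\zeta)\log n$ random ones.

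In part~3 the curator can shift the whole sample of accessible errors by many standard errors of its mean without visibly changing its shape. The consumer cannot separate that shift from a different perspective. To first order, $m$ curated records then do no more for the rival than $m/\zeta$ random ones. Table~\ref{tab:summary} collects the results.

\begin{table}[htbp]
\centering
\caption{The familiarity advantage in long archives}\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Access & Withheld & Leading term of $\Delta/\bar b$ & Limit of $\Delta(\delta)/\Delta(0)$\\
\midrule
Random & any $k\geq1$ & $(1/m-1/n)/\zeta$ & $1/\zeta$\\
Curated, public & any $k\geq1$ & $1/m-1/n$ & $1$\\
Curated, hidden & $k/\sqrt n\to0$ & $2sk^2\log(n/k^2)/(n\zeta)^2$ & $\infty$\\
Curated, hidden & $k/\sqrt n\to\infty$ & $1/m-1/(n\zeta)$ & $(1-\alpha/\zeta)/(1-\alpha)$\\
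\bottomrule
\end{tabular}
\par\smallskip
\begin{minipage}{0.95\textwidth}
\footnotesize
Notes: Here $\delta>0$, $m\to\infty$ and $m/n\to\alpha\in[0,1]$. The last entry is infinite at $\alpha=1$.
\end{minipage}
\end{table}

For example, let $\phi=1$ and let nine tenths of a long archive be accessible. Raising $\delta$ from $0$ to $2$ gives $\zeta=3/2$. In the limit, the premium falls by a third under random access. Under selection it is unchanged if outcomes are public, and it quadruples if they are hidden.

\subsection{When better feedback raises the premium}

Proposition~\ref{prop:hidden} gives no constant when $k$ has order $\sqrt n$. A comparison between the selection problems at two feedback precisions nevertheless lets us cover this range in part~1 of the next result.

\begin{samepage}
\begin{proposition}\label{prop:feedback}
Fix $\alpha\in(0,1)$ and $0\leq\delta<\delta'$, and let $s<s'$ be the corresponding values in \eqref{eq:constants}.
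\begin{enumerate}
\item If $ss'<1$, then for all sufficiently large $n$,
\[
\Delta^H(\delta')>\Delta^H(\delta)\quad\text{for every $m$ with }\alpha n\leq m<n.
\]
The condition $ss'<1$ always holds when $\phi\leq1$.
\item If $ss'>1$, there are constants $0<C_1<C_2$ such that, for all sufficiently large $n$, the improvement strictly lowers $\Delta^H$ when $1\leq k\leq C_1\sqrt n$ and strictly raises it when $C_2\sqrt n\leq k\leq(1-\alpha)n$.
\end{enumerate}
\end{proposition}
\end{samepage}

Under random access the same improvement lowers the premium in all these cases. Under selection with hidden outcomes, it can do so in this range only if $\phi>1$ and at most of order $\sqrt n$ records are missing. The turning point of the coefficient in \eqref{eq:few} is $s=1$, or $\delta=(\phi+1)/(\phi-1)$, where an error is exactly as informative as a report. Below it, the main effect of better feedback is to shift weight toward the evidence that the curator controls. Above it, the main effect is to shrink the errors available for removal.

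When a single record is missing, an ordinary practice comes close to the worst case.

\begin{samepage}
\begin{remark}\label{rem:outlier}
Let $\delta>0$, let outcomes be hidden, and suppose it is commonly known that the rival withholds the one record whose error is farthest from its average error. As $n\to\infty$, the expected advantage for a Bayesian consumer satisfies \eqref{eq:few} with $k=1$.
\end{remark}
\end{samepage}

The consumer knows that a large miss has been removed but cannot tell its direction. Ambiguity about the rule is thus not needed for one missing record to change the sign of the feedback effect. It does matter what the curator looks at.

\begin{samepage}
\begin{remark}\label{rem:reports}
Let $\delta>0$, let outcomes be hidden, and let selection depend on the reports $(Y_1,\ldots,Y_n)$ instead of the errors. If $n\to\infty$ and $m/n\to\alpha\in(0,1)$, then $n$ times the worst-case advantage tends to $\bar b\,[1/(\alpha s)-1/(1+s)]$, which strictly decreases with feedback.
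\end{remark}
\end{samepage}

In that case the errors are the evidence that selection leaves intact, and improving them helps the rival.

\section{Interpretation and limitations}\label{sec:limits}

The results give a value to two kinds of certification. A register of the questions that a service has forecast lets consumers look up all outcomes, without revealing any further forecast. It moves the market from $\Delta^H$ to $\Delta^P$. When feedback is available and the withheld fraction tends to zero, Table~\ref{tab:summary} and part~2 of Proposition~\ref{prop:hidden} imply that $\Delta^P/\Delta^H\to0$. A guarantee that the records were chosen without regard to content moves the market further, to $\Delta^R$, and divides the remaining premium by $\zeta$ in the limit. Authenticating each accessible record achieves neither, since all records in our model are already authentic.

We have not derived selection as equilibrium behavior. Expertise is known and the rival's profit falls with $\Delta$, so it would prefer certified random access to the worst-case evaluation. The model describes a rival that cannot provide such a certificate to cautious consumers, or a Bayesian bound on the harm from records removed for other reasons. Prices are set before records are read. If they were set afterward, the premium would depend on the realized archive.

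The curator observes only recorded errors. The upper bounds in Proposition~\ref{prop:bounds} remain valid if she also knows the perspective and the true errors $y_t-\theta_t$. Proposition~\ref{prop:public} and part~3 of Proposition~\ref{prop:hidden} then remain valid too, since a better informed curator can use the same rules. We make no such claim for \eqref{eq:few}. We also do not treat joint selection on reports and errors, overlapping histories, or an unknown number of missing records.

Finally, the sharp results are limits. They do not settle the comparison for a short archive, and the approach to \eqref{eq:few} may be slow. When a fixed fraction of records is accessible, all the premiums vanish as $n$ grows, and our statements concern their relative sizes and their response to feedback. The constant in part~2 of Proposition~\ref{prop:hidden} remains open.

\section{Conclusion}

Outcome feedback teaches a consumer about a source through that source's errors. If the errors may also have determined which records she sees, a large and authentic archive is not enough to make feedback useful to the rival. In long archives evaluated under the least favorable rule, feedback leaves the familiarity premium unchanged to first order when all outcomes are public, and it can raise the premium when the withheld outcomes are hidden. The competitive effect of better data thus depends on how the missing records were chosen, even when there is only one of them.

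\appendix

\section{Proofs}\label{app:proofs}

We write $\PP_\sigma$ for the joint law of $(B,Y_0,\ldots,Y_n,X,W)$ under rule $\sigma$, and $\PP_0$ for the law under uniform selection. Two facts are used repeatedly. The vector $\xi=(\xi_0,\ldots,\xi_n)$ is independent of $(B,Z,W)$ under every rule. Also, the density of $\PP_\sigma$ with respect to $\PP_0$ depends only on $(X,W)$, so any posterior that conditions on $(X,W)$ is the same as under $\PP_0$. Bars denote averages over the indicated set of dates, and $\hat Y$ is the average of $Y_0$ and the $m$ accessible reports.

We use three published results.
\begin{itemize}
\item[(F)] If a real function on a product of two convex sets is concave and continuous in its first argument, which ranges over a compact Hausdorff set, and convex in its second, then $\max\inf=\inf\max$ \citep{Fan1953}.
\item[(G)] If $(U,U')$ is bivariate normal with correlation $r$, then square-integrable functions of $U$ and of $U'$ have correlation at most $|r|$ \citep{Gebelein1941}.
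\item[(H)] If $N$ is the size of the intersection of two independent uniform $j$-subsets of an $n$-set, then $\E e^{\lambda N}\leq[1+(j/n)(e^\lambda-1)]^j$ \citep[Theorem~4]{Hoeffding1963}. The right side is at most $\exp\{(j^2/n)(e^\lambda-1)\}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:split}}

We have $y_t=\sqrt{\bar b}\,B+\bar b x_t$, $\Var x_t=1/\bar b$ and $\bar bx_t=\E[\theta_t\mid x_t]$. Hence $\xi_t=\sqrt{\bar b}\,x_t$ is standard normal, and $\bar bx_t-\theta_t$ is independent of it with variance $1-\bar b$. The variable $\bar bx_t-\theta_t-\nu_t$ is also independent of $\xi_t$ and has variance $1-\bar b+1/\delta=\bar b/s$. Standardizing it gives $Z_t$ and \eqref{eq:split}. For the stated action,
\[
a-\theta_0=\sqrt{\bar b}\,(B-f)+(\bar bx_0-\theta_0).
\]
The last term has mean zero and is independent of $(B,f)$. Expected loss is therefore $\bar b\,\E(f-B)^2+1-\bar b$. \qed

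\subsection{Proof of Lemma~\ref{lem:minimax}}

A rule is a finite family of nonnegative functions of $X$ that sum to one. The set of rules is thus convex and weak$^*$ compact in a finite product of $L^\infty$ spaces. For bounded $f$, the risk $\E_\sigma(f-B)^2$ is affine and weak$^*$ continuous in $\sigma$, and it is convex in $f$. By (F),
\[
M^i\leq\inf_{f\text{ bounded}}\max_\sigma\E_\sigma(f-B)^2
=\max_\sigma\inf_{f\text{ bounded}}\E_\sigma(f-B)^2.
\]
Bounded functions are dense in $L^2$, so the right side is $\max_\sigma\E_\sigma\Var_\sigma(B\mid\I^i)$. The reverse inequality holds because the posterior mean minimizes risk under each rule. \qed

\subsection{Proof of Proposition~\ref{prop:bounds}}

At $\delta=0$ we have $J=m=m\zeta$, and all the quantities coincide. Let $\delta>0$. Under $\PP_0$ the outcomes $D_t=\xi_t-Z_t/\sqrt s$ for $t\in W$ carry no information about $B$, even given $\I^H$. Hence $\Delta^P\geq\Delta^R$. The consumer may ignore these outcomes, so $\Delta^P\leq\Delta^H$.

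Under every rule, $\hat Y-B$ is $\N(0,1/(m+1))$ and independent of $B$. The Gaussian posterior mean given $\hat Y$ therefore has risk $1/(A+m)$ under every rule, and $\Delta^H\leq G(m)$. In rescaled units, the statistic \eqref{eq:statistic} is
\[
\sum_{t\in S}Y_t-\sum_{t=1}^nD_t=mB+\frac{1}{\sqrt s}\sum_{t=1}^nZ_t-\sum_{t\in W}\xi_t.
\]
Given $(B,Z,W)$, the variables $\hat Y-B$ and $\sum_{t\in W}\xi_t$ are independent centered normals with fixed variances. The statistic is thus a second, conditionally independent Gaussian signal of $B$, with precision $m^2/(n/s+k)$ under every rule. Since $n+ks=m+k\zeta$, the archive supplies total precision
\begin{equation}\label{eq:J2}
m+\frac{sm^2}{m+k\zeta}=\frac{mn\zeta}{m+k\zeta}=J,
\end{equation}
and $\Delta^P\leq G(J)$. Both arguments use only the independence of $\xi$ from $(B,Z,W)$, so they also cover the better informed curator of Section~\ref{sec:limits}.

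The bound $G(m)$ increases in $\zeta$ by \eqref{eq:G}. By \eqref{eq:J}, $J$ increases in $\zeta$ and
\begin{equation}\label{eq:GJ}
G(J)=\frac{\bar b\,(1/m-1/n)}{(1+A/J)\,(1+A/(n\zeta))},
\end{equation}
which strictly increases as well. \qed

\subsection{Proof of Proposition~\ref{prop:public}}

We first show that a selection rule can imitate a random shift between the accessible and the withheld errors. Let $u_W\in\mathbb R^n$ have coordinates $\mathbf 1\{t\in W\}-k/n$. For $v>0$, define an auxiliary law $\QQ$ as follows. The set $W$ is uniform, $h\sim\N(0,v)$, the variables $B,\xi,Z,W,h$ are independent, and
\begin{equation}\label{eq:planted}
Y_t=B+\xi_t,\qquad X_t=\sqrt s\,B+Z_t+h\,u_{W,t},\qquad D_t=Y_t-X_t/\sqrt s.
\end{equation}
Given $W$, all variables are jointly Gaussian under $\QQ$.

\begin{lemma}\label{lem:shift}
Let $\delta>0$, $n\to\infty$ and $j=\min\{k,m\}$. Suppose that $v$ is bounded and $j^2v^2/n\to0$. If the posterior precision of $B$ given $\I^i$ under $\QQ$ is $A+z$, with $z<n\zeta$, then $\liminf\Delta^i/G(z)\geq1$.
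\end{lemma}

\begin{proof}
Fix $h$. The coordinates of $u_W$ sum to zero, so the density of \eqref{eq:planted} with respect to $\PP_0$ is
\[
\ell_W(X)=\exp\bigl\{h\langle u_W,X\rangle-h^2\|u_W\|^2/2\bigr\}.
\]
Let $\bar\ell$ be its average over all $k$-sets $W$. The rule that withholds $W$ with probability proportional to $\ell_W(X)$ has density $\ell_W/\bar\ell$. The total variation distance between the two laws is
\begin{equation}\label{eq:tv}
\tfrac12\E_0\bigl|\ell_W/\bar\ell-\ell_W\bigr|=\tfrac12\E_0|1-\bar\ell|\leq\tfrac12\bigl(\E_0\bar\ell^{\,2}-1\bigr)^{1/2}.
\end{equation}
For two fixed sets, $\E_0\ell_W\ell_{W'}=\exp\{h^2\langle u_W,u_{W'}\rangle\}$, and
\[
\langle u_W,u_{W'}\rangle=|W\cap W'|-k^2/n=|S\cap S'|-m^2/n.
\]
Applying (H) to the pair of size $j$ gives
\[
\E_0\bar\ell^{\,2}\leq\exp\Bigl\{\frac{j^2}{n}\bigl(e^{h^2}-1-h^2\bigr)\Bigr\}
\leq\exp\Bigl\{\frac{j^2h^4e^{h^2}}{2n}\Bigr\}.
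\]
Now let the curator draw $h=\sqrt v\,g$, with $g$ an independent standard normal, and call the resulting rule $\sigma$. For each value of $g$ the last bound tends to one. By bounded convergence, the total variation distance $\epsilon_n$ between $\PP_\sigma$ and $\QQ$ tends to zero.

Under both laws the density depends only on $(X,W)$. Given $W$, $Y_0$ and all $n$ records, $B$ is therefore normal with variance $1/(A+n\zeta)$ and mean
\[
B^*=\frac{Y_0+\sum_{t=1}^n(Y_t+\sqrt s\,X_t)}{A+n\zeta}.
\]
It follows that $\Delta^i\geq\bar b\inf_f\E_\sigma(f-B^*)^2$. It also follows that, under $\QQ$, the law of $B^*$ given $\I^i$ is normal with variance $\gamma=G(z)/\bar b>0$. For every $f(\I^i)$ and $K>0$,
\[
\frac{\E_\sigma(f-B^*)^2}{\gamma}
\geq\E_\QQ\min\Bigl\{\frac{(f-B^*)^2}{\gamma},K\Bigr\}-K\epsilon_n
\geq\E\min\{g^2,K\}-K\epsilon_n.
\]
The second inequality holds because, among intervals of a given length, the centered one has the largest normal probability. Let $n\to\infty$ and then $K\to\infty$.
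\end{proof}

We will compare two values of $G$ through the identity
\begin{equation}\label{eq:ratio}
\frac{G(z)}{G(z_0)}=\left(1-\frac{z-z_0}{n\zeta-z_0}\right)\left(1+\frac{z-z_0}{A+z_0}\right)^{-1}.
\end{equation}

Fix $L>s$ and put $v=Ln/(km)$. Then $v\leq2L/j$, so the conditions on $v$ in Lemma~\ref{lem:shift} hold. Under $\QQ$, deviations from the averages $\hat Y$, $\bar X_S$ and $\bar D_W$ are independent of these averages and of $(B,h)$, so only the averages matter. They satisfy
\[
\bar X_S=\sqrt s\,B-\frac knh+\bar Z_S,\qquad
-\sqrt s\,\bar D_W=\frac mnh+\bar Z_W-\sqrt s\,\bar\xi_W.
\]
The second is a signal of $h$ with noise variance $\zeta/k$, independent of $(B,\hat Y,\bar Z_S)$. Given this signal, $(k/n)h$ has variance $k\eta/m^2$, where $1/\eta=1/\zeta+n/(Lm)$. Hence
\[
z=m+\frac{sm^2}{m+k\eta}.
\]
Using \eqref{eq:J2} and $\zeta-\eta=\zeta\eta n/(Lm)$, we obtain
\[
z-J=\frac sL\,\frac{k\eta}{m+k\eta}\,J,\qquad n\zeta-J=\frac{k\zeta}{m}\,J.
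\]
As $\eta<\zeta$, both $(z-J)/J$ and $(z-J)/(n\zeta-J)$ are at most $s/L$. Lemma~\ref{lem:shift} and \eqref{eq:ratio} give $\liminf\Delta^P/G(J)\geq(L-s)/(L+s)$. Letting $L\to\infty$ and using Proposition~\ref{prop:bounds} proves that $\Delta^P\sim G(J)$. Since $J\geq m$, \eqref{eq:neutral} follows from \eqref{eq:GJ}. \qed

\subsection{Proof of Proposition~\ref{prop:hidden}}

\emph{Part 3.} Fix $L>1$ and put $v=Ln^2/(k^2m)$. If $k\leq n/2$, then $v\leq2Ln/k^2$ and $j^2v^2/n\leq4L^2n/k^2$. If $k>n/2$, then $v\leq4L/m$ and $j^2v^2/n\leq16L^2/n$. Lemma~\ref{lem:shift} therefore applies. Under $\QQ$, the noise in $\bar X_S$ has variance $(1+L)/m$, so $z=m+ms/(1+L)$. Since $n\zeta-m\geq ms$, identity \eqref{eq:ratio} gives $G(z)/G(m)\geq(L-1)/(L+s)$. Let $L\to\infty$ and use Proposition~\ref{prop:bounds}.

\medskip
\emph{Part 1: reduction.} Let $T=\sum_{t=1}^nX_t$ and $V=\max_\sigma\E_\sigma\Var_\sigma(T\mid\I^H)$. Given $\I^H$ and $X$, the variable $B$ is normal with precision $A+m+ns$ and mean
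\[
\frac{(m+1)\hat Y+\sqrt s\,T}{A+m+ns}.
\]
The law of total variance and Lemma~\ref{lem:minimax} yield the exact formula
\begin{equation}\label{eq:exact}
\frac{\Delta^H}{\bar b}=\frac{k}{(A+m+ns)(A+n\zeta)}+\frac{sV}{(A+m+ns)^2}.
\end{equation}
When $k=o(\sqrt n)$, we have $A+m+ns\sim n\zeta$ and $k=o(k^2\log(n/k^2))$. It thus suffices to prove that
\begin{equation}\label{eq:V}
V\sim2k^2\log(n/k^2).
\end{equation}

\medskip
\emph{Part 1: upper bound.} Put $w=s/(m+1)$ and $U_t=X_t-\sqrt s\,\hat Y=Z_t-\sqrt s\,(\hat Y-B)$. Under every rule, $\hat Y-B$ is independent of $Z$. The variables $U_1,\ldots,U_n$ are therefore centered and jointly normal, with variance $1+w$ and pairwise correlation between $0$ and $w$. Let $\psi$ be the projection onto $[-u,u]$, where $u^2=2(1+w)\log(n/k^2)$, and let $r(x)=x-\psi(x)$. The estimator
\[
\hat T=n\sqrt s\,\hat Y+\sum_{t\in S}\psi(U_t)
\quad\text{satisfies}\quad
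T-\hat T=\sum_{t=1}^nr(U_t)+\sum_{t\in W}\psi(U_t).
\]
The last sum is at most $ku$ in absolute value. The standard normal density $\varphi$ satisfies $\varphi(x+y)\leq\varphi(x)e^{-y^2/2}$ for $x,y\geq0$. Hence
\[
\E\,r(U_t)^2=2(1+w)\int_0^\infty x^2\varphi\Bigl(x+\frac{u}{\sqrt{1+w}}\Bigr)dx\leq(1+w)\frac{k^2}{n}.
\]
Each $r(U_t)$ has mean zero, so (G) gives $\E(\sum_{t=1}^nr(U_t))^2\leq(1+nw)(1+w)k^2$. By the triangle inequality in $L^2$,
\[
\sqrt V\leq k\sqrt{1+w}\,\Bigl(\sqrt{2\log(n/k^2)}+\sqrt{1+nw}\Bigr).
\]
Since $w\to0$, $nw\to s$ and $n/k^2\to\infty$, this is the upper bound in \eqref{eq:V}.

\medskip
\emph{Part 1: lower bound.} Fix $\beta\in(0,1)$ and now let $u^2=2\beta\log(n/k^2)$. The curator draws a fair sign $\omega\in\{-1,1\}$ and calls a date $t\geq2$ eligible if $\omega(X_t-X_1)>u$. She withholds a uniform $k$-subset of the eligible dates. If there are fewer than $k$, she withholds a uniform $k$-subset of $\{2,\ldots,n\}$. Call this rule $\sigma$.

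Reveal $B$ to the consumer, which can only reduce her error. The reports then carry no further information about $T$, so her information is effectively $\I=(B,W,(X_t)_{t\in S})$. Given $(B,Z_1,\omega)$, the dates $2,\ldots,n$ are eligible independently with probability $p=1-\Phi(u+\omega Z_1)$, where $\Phi$ is the standard normal distribution function.

Define a law $\QQ'$ under which $(B,Z_1,\omega)$ has its original distribution and $W$ is an independent uniform $k$-subset of $\{2,\ldots,n\}$. Given these, $Z_2,\ldots,Z_n$ are independent standard normals, except that those in $W$ are conditioned to be eligible. With respect to uniform selection from $\{2,\ldots,n\}$, the law $\QQ'$ has density
\[
\ell_W=p^{-k}\,\mathbf 1\{\text{all dates in $W$ are eligible}\}.
\]
Let $\bar\ell$ be its average over $W$. The rule $\sigma$ has density $\ell_W/\bar\ell$ when $\bar\ell>0$, and density one otherwise. As in \eqref{eq:tv}, the total variation distance given $(B,Z_1,\omega)$ is half the conditional mean of $|1-\bar\ell|$. By (H),
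\[
\E[\bar\ell^{\,2}\mid B,Z_1,\omega]=\E_{W,W'}\,p^{-|W\cap W'|}\leq\exp\Bigl\{\frac{k^2}{(n-1)p}\Bigr\}.
\]
For fixed $(Z_1,\omega)$ we have $p=(k^2/n)^{\beta+o(1)}$, so the right side tends to one. By bounded convergence, the distance $\epsilon_n'$ between the two unconditional laws tends to zero.

Let $\Sigma=\sum_{t\in W}(X_t-X_1)/(ku)$. The difference $T-ku\Sigma$ is a function of $\I$. Under $\QQ'$, the sign $\omega$ is independent of $\I$ and $\omega\Sigma>1$. For every $f(\I)$ it follows that
\[
\E_{\QQ'}\min\{(f-\Sigma)^2,2\}
\geq\tfrac12\E_{\QQ'}\bigl[\min\{(1-f)_+^2,2\}+\min\{(1+f)_+^2,2\}\bigr]\geq1.
\]
Indeed, the bracket is at least two if either minimum equals two, and otherwise because $(1-f)_++(1+f)_+\geq2$. Thus $V\geq k^2u^2(1-2\epsilon_n')$. Letting $n\to\infty$ and then $\beta\to1$ proves \eqref{eq:V}.

\medskip
\emph{Part 2.} Here $\Delta^H\leq G(m)=O(1/n)$. For the lower bound, note that $\Delta^H$ is nondecreasing in $k$ at fixed $n$. A curator can follow any rule and then withhold further records at random, which garbles the consumer's information, and Lemma~\ref{lem:minimax} applies. Suppose that $a_n=n\Delta^H\to0$ along a subsequence. Then $k'=\lceil\sqrt{na_n}\,\rceil$ is positive, is $o(\sqrt n)$, and is eventually below $k$. By monotonicity and part~1, $a_n$ is eventually at least a positive constant times
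\[
(k'^2/n)\log(n/k'^2)\geq a_n\log(n/k'^2).
\]
This is impossible, since $a_n>0$ and the logarithm diverges. \qed

\subsection{Proof of Proposition~\ref{prop:feedback}}

Write $V(s)$ for the quantity $V$ in \eqref{eq:exact}.

\begin{lemma}\label{lem:monotone}
For fixed $n$, $m$ and $A$, $V(s)$ is nondecreasing on $s\geq\sqrt{(A-1)(A+m)}/n$.
\end{lemma}

\begin{proof}
The mean $\bar X=T/n$ is centered normal with variance $q=s/(A-1)+1/n$. The residuals $X_t-\bar X$ are independent of $(B,\bar X)$, and their law does not depend on $s$. The reports matter only through $\hat Y$, which is jointly normal with $X$ and independent of $W$ given $X$. Regressing $\hat Y$ on $X$ shows that it is a multiple of $\bar X+e$, where $e$ is a centered normal independent of $(X,W)$. The precision of $e$ is
\[
I=\frac{1}{\Var(\bar X\mid\hat Y)}-\frac1q
=\frac{n(A+m)}{ns+A+m}-\frac{n(A-1)}{ns+A-1}.
\]
Thus $V$ depends on $s$ only through $(q,I)$. It is the largest Bayes risk, over rules, of estimating $n\bar X$ from $W$, the accessible errors and $\bar X+e$.

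This value is nonincreasing in $I$, since adding noise garbles the signal. It is also nondecreasing in $q$. To see this, represent the error vector at a larger $q$ as $X'=X+\Gamma\mathbf 1$, with $\Gamma$ an independent centered normal. A curator who sees $X'$ can draw $\Gamma$ from its conditional law and apply any rule of the original problem to $X'-\Gamma\mathbf 1$. A consumer who is told $\Gamma$ then faces exactly the original problem, and without $\Gamma$ her risk is no smaller.

Finally, $q$ increases in $s$, and differentiation shows that $dI/ds\leq0$ exactly when $(ns)^2\geq(A-1)(A+m)$.
\end{proof}

We will use the identity
\begin{equation}\label{eq:sign}
\frac{s'}{(1+s')^2}-\frac{s}{(1+s)^2}=\frac{(s'-s)(1-ss')}{(1+s)^2(1+s')^2}.
\end{equation}
Consider a sequence with $n\to\infty$, $m/n\to\alpha_0\in[\alpha,1]$ and $k/\sqrt n\to\kappa\in[0,\infty]$.

(a) Suppose $\kappa=\infty$. By part~3 of Proposition~\ref{prop:hidden}, or by \eqref{eq:random} at $\delta=0$, we have $n\Delta^H\to\bar b\,(1/\alpha_0-1/\zeta)$. The limit is strictly larger at $\delta'$, so eventually $\Delta^H(\delta')>\Delta^H(\delta)$.

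(b) Suppose $\kappa<\infty$ and $ss'<1$. Parts~1 and~2 of Proposition~\ref{prop:hidden} give $n^2\Delta^H(\delta')/k\to\infty$. At both precisions, the first term in \eqref{eq:exact} is therefore negligible relative to $\Delta^H(\delta')$. If $s>0$, Lemma~\ref{lem:monotone} gives $V(s)\leq V(s')$ for large $n$. If $s=0$, \eqref{eq:exact} holds without its second term. In either case, by \eqref{eq:sign},
\[
\limsup\frac{\Delta^H(\delta)}{\Delta^H(\delta')}\leq\frac{s/(1+s)^2}{s'/(1+s')^2}<1.
\]

(c) Suppose $\kappa=0$ and $ss'>1$. By \eqref{eq:few} and \eqref{eq:sign}, eventually $\Delta^H(\delta')<\Delta^H(\delta)$.

If part~1 of the proposition failed for infinitely many $n$, a subsequence of counterexamples would contradict (a) or (b). Its last assertion follows from $s<s'<\phi$. If no $C_1$ existed in part~2, there would be counterexamples with $n\to\infty$ and $k/\sqrt n\to0$, contradicting (c). If no $C_2$ existed, there would be counterexamples with $k/\sqrt n\to\infty$ and $m\geq\alpha n$, and a subsequence would contradict (a). \qed

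\section{Two particular forms of selection}\label{app:other}

\subsection{Proof of Remark~\ref{rem:outlier}}

Formula \eqref{eq:exact} holds for the expected advantage under any known rule, with $\E_\sigma\Var_\sigma(T\mid\I^H)$ in place of $V$. By \eqref{eq:V}, it suffices to show that this expectation is at least $(2-o(1))\log n$.

Reveal $B$, and let $t_0$ be the withheld date. Put $e=Z_{t_0}-\bar Z_S$, $r_t=Z_t-\bar Z_S$ for $t\in S$, and $R=\max_{t\in S}|r_t|$. Apart from ties, $t_0$ is withheld exactly when
\[
\frac{n-1}{n}|e|>\Bigl|r_t-\frac en\Bigr|\quad\text{for all }t\in S.
\]
For $n\geq3$ this means $e>a_+$ or $e<-a_-$, where
\[
a_\pm=\max\Bigl\{\max_{t\in S}(\pm r_t),\ \frac{n}{n-2}\max_{t\in S}(\mp r_t)\Bigr\}\in\Bigl[R,\frac{nR}{n-2}\Bigr].
\]
Given $B$ and $\I^H$, the variable $Z_{t_0}$ is therefore a standard normal conditioned to lie above $\bar Z_S+a_+$ or below $\bar Z_S-a_-$.

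The two largest values of $|Z_t|$ in the complete sample are both $(1+o_P(1))\sqrt{2\log n}$. Hence $\bar Z_S=O_P(n^{-1/2})$ and $R=(1+o_P(1))\sqrt{2\log n}$. The absolute values of the two cutoffs differ by $O_P(n^{-1/2})$, and the normal hazard rate between them is $O_P(\sqrt{\log n})$. The conditional probability $\pi$ of the upper tail thus tends to $1/2$ in probability. The conditional variance of $T$ is at least
\[
\pi(1-\pi)(a_++a_-)^2=(2+o_P(1))\log n,
\]
and Fatou's lemma completes the proof. \qed

\subsection{Proof of Remark~\ref{rem:reports}}

Now $(\xi_0,Z)$ is independent of $(B,W)$. Using $Y_0$ and the accessible errors guarantees precision $A+ms$, so the advantage is at most $G(ms)$.

For the lower bound, add the shift $h\,u_W$ in \eqref{eq:planted} to $(Y_1,\ldots,Y_n)$ instead of $X$. The proof of Lemma~\ref{lem:shift} is unchanged, with densities that depend on these reports and $W$. Take $v=Ln^2/(k^2m)=O(1/n)$. Then $z=ms+m/(1+L)$. Since $n\zeta-ms\geq m$, identity \eqref{eq:ratio} gives
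\[
\frac{G(z)}{G(ms)}\geq\frac{1-1/L}{1+1/(sL)}.
\]
Letting $L\to\infty$ shows that the advantage is asymptotic to $G(ms)$, which gives the stated limit. Its derivative in $s$ is $\bar b\,[(1+s)^{-2}-(\alpha s^2)^{-1}]<0$. \qed

\end{document}
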